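# A short proof of consistency for wavelet model selection by minimum description length

Claude

*Autonomous unpublished manuscript*

**Abstract**

Antoniadis, Gijbels and Grégoire (1997) proved that an approximate minimum description length criterion identifies the non-zero wavelet coefficients of a signal and asymptotically attains the quadratic risk of the true model. Their setting is a fixed signal, supported on the first $K$ positions with $K$ fixed, observed in Gaussian white noise. We give a short proof in the same setting. Comparing the selected model with the models that differ from it in one position gives two deterministic inequalities, and one application of Markov's inequality to each gives the theorem. No Gaussian or chi-squared tail bound is needed. The proof therefore also covers independent centred regression errors with a common variance and bounded fourth moments.

*Key words and phrases:* consistency, hard thresholding, minimum description length, model selection, quadratic risk.

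## 1 Introduction

### 1.1 Outline

A rule for selecting a regression model can fail by omitting a term that is present or by including one that is absent. With $N$ observations, the first mistake causes a loss of constant order, while the true model has a risk of order $1/N$. To match that risk, it is not enough to select the true model with probability tending to one. The probability of an omission must be $o(1/N)$.

Antoniadis, Gijbels and Grégoire (1997), abbreviated AGG below, established both properties for the criterion of Saito (1994). Their proof is modelled on Nishii (1984) and compares each candidate with the true model. For a candidate that omits a term, the comparison is expanded into a constant, a Gaussian linear form and two quadratic forms. These are rescaled, cut at the level $N^{1/4}$ and controlled by three exponential tail estimates. For a candidate that is too large, AGG appeal to a chi-squared inequality from Shibata (1981).

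We compare the selected model with its immediate neighbours instead. The two residual sums of squares then differ by a single squared coefficient, so there is nothing to expand, and crude bounds on the residual sum of squares suffice.

The ingredients have a history. With known variance and an orthogonal design, a penalty proportional to dimension amounts to hard thresholding; see Donoho and Johnstone (1994) and Birgé and Massart (2001). AGG describe an approximate version of this link for their own criterion, crediting a referee, but do not use it in their proof. Comparisons involving one variable at a time define the selectors of Zhao, Krishnaiah and Bai (1986) and Nishii, Bai and Krishnaiah (1988). They also underlie consistency arguments for stepwise procedures, such as that of Davies (2016). Pötscher and Schneider (2011) compute selection probabilities for thresholding with the variance estimated from the full model, and Kim, Kwon and Choi (2012) prove selection consistency of information criteria under moment conditions. The contribution here is to show that an exact form of the thresholding link gives the whole theorem of AGG, including the rate $o(1/N)$, from second and fourth moments.

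Section 2 defines the selector and Section 3 states the results, numbered as in the manuscript version of AGG. Section 4 applies the argument to two variants, and Section 5 comments on its scope. The proof of the main result, Theorem 2, opens the Appendix. None of the works cited above is needed in the proofs.

### 1.2 Regression model and wavelet decomposition

Consider observations $Y_\ell=f(t_\ell)+e_\ell$, $\ell=1,\dots,N$, at equally spaced points, with independent $\mathcal N(0,\sigma^2)$ errors. Dividing by $\sqrt N$ and applying an orthogonal wavelet transform gives

$$
d_i=\alpha_i+\varepsilon_i,\qquad i=1,\dots,N, \tag{1.1}
$$

where the $\varepsilon_i$ are independent $\mathcal N(0,\sigma^2/N)$. We write $d,\alpha,\varepsilon$ for the corresponding vectors and $\|\cdot\|$ for the Euclidean norm.

As in AGG, all results concern model (1.1) with a fixed, finite-dimensional signal. That is, $\alpha_i=0$ for $i>K$, and $K\ge1$, $\sigma>0$ and $\alpha_1,\dots,\alpha_K$ do not depend on $N$. We take $N>K$, and all limits are as $N\to\infty$.

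The proofs of the results in Section 3 use only three properties of the noise. For a constant $C$ and all $i$,

$$
E\varepsilon_i^2=\frac{\sigma^2}{N},\qquad E\varepsilon_i^4\le\frac{C^2}{N^2},\qquad U:=\sum_{s>K}\varepsilon_s^2\to\sigma^2\ \text{ in probability}. \tag{1.2}
$$

In model (1.1) we may take $C^2=3\sigma^4$, and the last property is the weak law of large numbers.

## 2 Minimum Description Length criterion

A *model* is a set of positions $j\subseteq\{1,\dots,K\}$. The true model is $j_0=\{i:\alpha_i\ne0\}$, of size $k_0$. The estimator $\widehat\alpha_j$ retains $d_i$ for $i\in j$ and is zero elsewhere, so its residual sum of squares is

$$
S(j)=\sum_{i\le N,\ i\notin j}d_i^2 .
$$

The Approximate Minimum Description Length (AMDL) selector $\widehat j$ minimizes

$$
\mathrm{AMDL}(j)=1.5\,|j|\log_2N+0.5\,N\log_2S(j)
$$

over all models, with ties broken by any measurable rule. Among models of size $k$, the best one retains the $k$ largest of $|d_1|,\dots,|d_K|$. Thus $\widehat j$ is the selector studied in Section 3 of AGG.

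Exponentiating shows that $\widehat j$ minimizes

$$
(1+\delta)^{|j|}S(j),\qquad\text{where}\quad \delta=N^{3/N}-1\sim\frac{3\log N}{N}. \tag{2.1}
$$

We work with this form throughout. Product forms of this kind are also used by Baraud, Giraud and Huet (2009) in their non-asymptotic study of AMDL and related criteria.

## 3 Consistency results for the AMDL-selector

For the moment, let $\widehat j$ be any data-dependent model. Its quadratic risk is

$$
R_N=E\|\alpha-\widehat\alpha_{\widehat j}\|^2=\sum_jR_N(j),\qquad 
R_N(j)=E\big(\|\alpha-\widehat\alpha_j\|^2\,I_{\{\widehat j=j\}}\big).
$$

Let $J^2$ be the set of models containing $j_0$, and $J^1$ the set of all other models. Write $p_N(j)=\mathrm{pr}(\widehat j=j)$. The two requirements on a selector are the following.

**Condition 1:** $Np_N(j)\to0$ for every $j\in J^1$.

**Condition 2:** $p_N(j)\to0$ for every $j\in J^2\setminus\{j_0\}$.

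The passage from these conditions to the risk follows Nishii (1984) and AGG, and we include it for completeness. We have

$$
\|\alpha-\widehat\alpha_j\|^2=\sum_{i\in j_0\setminus j}\alpha_i^2+\sum_{i\in j}\varepsilon_i^2. \tag{3.1}
$$

By (1.2) and the Cauchy–Schwarz inequality, $NE(\varepsilon_i^2I_A)\le C\,\mathrm{pr}(A)^{1/2}$ for any event $A$. Therefore

$$
NR_N(j)\le Np_N(j)\sum_{i\in j_0\setminus j}\alpha_i^2+KC\,p_N(j)^{1/2}, \tag{3.2}
$$

$$
0\le k_0\sigma^2-NR_N(j_0)=\sum_{i\in j_0}NE\big(\varepsilon_i^2I_{\{\widehat j\ne j_0\}}\big)\le KC\,\mathrm{pr}(\widehat j\ne j_0)^{1/2}. \tag{3.3}
$$

The sum in (3.2) is empty when $j\in J^2$. Since there are only $2^K$ models, the two conditions together give $\mathrm{pr}(\widehat j\ne j_0)\to0$. This proves the first theorem.

**Theorem 1.** *In the setting of Section 1.2, the following hold for any selector.*

1. *Condition 1 implies $NR_N(j)\to0$ for all $j\in J^1$.*
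2. *Condition 2 implies $NR_N(j)\to0$ for all $j\in J^2\setminus\{j_0\}$.*
3. *The two conditions together imply $NR_N(j_0)\to k_0\sigma^2$.*

The main result is that both conditions hold for the criterion of Section 2.

**Theorem 2.** *In the setting of Section 1.2, Conditions 1 and 2 hold for the AMDL-selector.*

Summing the limits in Theorem 1 over the $2^K$ models now gives the total risk.

**Corollary 1.** *In the setting of Section 1.2, the AMDL-selector satisfies $NR_N\to k_0\sigma^2$. In particular $R_N\to0$, and $R_N/R_N(j_0)\to1$ if $k_0\ge1$.*

The proviso $k_0\ge1$, implicit in AGG, is needed for the ratio to be defined: if $k_0=0$, then $R_N(j_0)=0$ for every $N$.

## 4 Applications

We record two further uses of the argument. Neither is needed for Section 3.

### 4.1 Non-Gaussian errors

AGG remark, without proof, that their assumptions on the errors can be weakened. For non-Gaussian errors the empirical wavelet coefficients are in general dependent. This causes no difficulty here, because (1.2) does not involve independence.

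**Proposition 1.** *Keep the assumptions of Section 1.2 on the signal. Let $\varepsilon=N^{-1/2}We$, where $W$ is a non-random orthogonal $N\times N$ matrix. Suppose that $e_1,\dots,e_N$ are independent with mean zero, variance $\sigma^2$ and $Ee_\ell^4\le\mu$, for a constant $\mu$. Then Theorems 1 and 2 and Corollary 1 remain true, with the AMDL-selector defined by (2.1).*

### 4.2 Searching all positions

One may also let the criterion retain the $k\le K$ largest coefficients among all $N$ positions. The number of candidates then grows with $N$, and limits for individual models can no longer be summed. The comparison with neighbouring models still applies.

**Proposition 2.** *In the Gaussian setting of Section 1.2, let $\widehat j$ minimize (2.1) over all $j\subseteq\{1,\dots,N\}$ with $|j|\le K$. Then $N\,\mathrm{pr}(\widehat j\not\supseteq j_0)\to0$ and $\mathrm{pr}(\widehat j\ne j_0)\to0$. Moreover, $NR_N$ and $NR_N(j_0)$ both tend to $k_0\sigma^2$.*

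## 5 Discussion

The proof of Theorem 2 uses the penalty only through $N\delta\to\infty$ and $N\delta^2\to0$. It therefore covers every criterion $N\log S(j)+a_N|j|$ with $a_N\to\infty$ and $a_N=o(\sqrt N)$, including BIC. It uses optimality only against single additions and deletions. It therefore also covers any stepwise search within the first $K$ positions that stops when neither move improves the criterion.

The calculation in AGG gives a faster decay of $p_N(j)$, $j\in J^1$, than their theorem asserts. Under Gaussian noise an exponential rate can be read from (6.3) below. For large $N$ we have $\sqrt\delta\|\alpha\|\le|\alpha_i|/3$, so (6.3) forces $|\varepsilon_i|$ or $\sqrt\delta\|\varepsilon\|$ to be at least $|\alpha_i|/3$. Put $b=\alpha_i^2/(9\sigma^2)$. The normal tail bound and the identity $E\exp(\chi_N^2/4)=2^{N/2}$ give

$$
p_N(j)\le e^{-bN/2}+2^{N/2}e^{-bN/(4\delta)}=O(e^{-bN/2}).
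$$

Like those of AGG, the results hold for each fixed signal. They make no claim of uniformity over coefficients close to zero, and do not cover signals with infinitely many non-zero coefficients.

## 6 Appendix: Proofs

**Proof of Theorem 2.** Put $S=S(\widehat j)$ and note that $U\le S\le\|d\|^2$. Changing $\widehat j$ in one position cannot decrease (2.1). Deleting $i\in\widehat j$ thus gives $(1+\delta)S\le S+d_i^2$, and adding $i\notin\widehat j$, $i\le K$, gives $S\le(1+\delta)(S-d_i^2)$. Hence

$$
d_i^2\ge\delta S\ge\delta U\qquad\text{if } i\in\widehat j, \tag{6.1}
$$

$$
d_i^2\le\delta S\le\delta\|d\|^2\qquad\text{if } i\notin\widehat j,\ i\le K. \tag{6.2}
$$

*Condition 1.* Let $j\in J^1$ and fix $i\in j_0\setminus j$. On the event $\{\widehat j=j\}$, (6.2) gives

$$
0<|\alpha_i|\le|d_i|+|\varepsilon_i|\le\sqrt\delta\,\|d\|+|\varepsilon_i|. \tag{6.3}
$$

Since $(x+y)^4\le8x^4+8y^4$ and $E\|\varepsilon\|^4\le N\sum_sE\varepsilon_s^4\le C^2$, the moment $E\|d\|^4$ is bounded. Markov's inequality now yields

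$$
\alpha_i^4\,Np_N(j)\le8N\delta^2E\|d\|^4+8NE\varepsilon_i^4=O\!\left(\frac{\log^2N}{N}\right)\to0 .
$$

*Condition 2.* Let $j\in J^2\setminus\{j_0\}$ and fix $i\in j\setminus j_0$, so that $d_i=\varepsilon_i$. By (6.1), Markov's inequality and (1.2),

$$
p_N(j)\le\mathrm{pr}(U<\sigma^2/2)+\mathrm{pr}(\varepsilon_i^2\ge\delta\sigma^2/2)\le o(1)+\frac{2}{N\delta}\to0. \qquad\square
$$

**Proof of Proposition 1.** It suffices to check (1.2). Each $\sqrt N\varepsilon_i$ has the form $\sum_\ell w_\ell e_\ell$ with $\sum_\ell w_\ell^2=1$. Its second moment is $\sigma^2$, and its fourth moment is

$$
\sum_\ell w_\ell^4Ee_\ell^4+3\sigma^4\sum_{\ell\ne\ell'}w_\ell^2w_{\ell'}^2\le\mu+3\sigma^4 .
$$

By orthogonality, $\|\varepsilon\|^2=N^{-1}\sum_\ell e_\ell^2$, which has mean $\sigma^2$ and variance at most $\mu/N$. The non-negative difference $\|\varepsilon\|^2-U$ has mean $K\sigma^2/N$. Hence $U\to\sigma^2$ in probability. $\square$

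**Proof of Proposition 2.** Let $m=\max_{i\le N}|\varepsilon_i|$. The bound $\mathrm{pr}(|Z|>t)\le e^{-t^2/2}$ for a standard normal $Z$ and $t\ge0$, summed over the $N$ positions, gives

$$
\mathrm{pr}\{Nm^2>2\sigma^2(\log N+x)\}\le e^{-x},\qquad x\ge0. \tag{6.4}
$$

Integrating this tail gives $Em^4=O(N^{-2}\log^2N)$.

Suppose that $i\in j_0\setminus\widehat j$. If $|\widehat j|<K$, we may add $i$, and $|d_i|\le\sqrt\delta\|d\|$ as in (6.2). If $|\widehat j|=K$, then $\widehat j$ contains some $s\notin j_0$, and exchanging $s$ for $i$ shows that $|d_i|\le|d_s|\le m$. In both cases $|\alpha_i|\le\sqrt\delta\|d\|+2m$. Markov's inequality for the fourth power, summed over $i\in j_0$, gives

$$
\mathrm{pr}(\widehat j\not\supseteq j_0)=O(N^{-2}\log^2N). \tag{6.5}
$$

Suppose next that $s\in\widehat j\setminus j_0$. Deleting $s$ is always allowed, and $|\widehat j\cup j_0|\le2K$, so

$$
m^2\ge\varepsilon_s^2\ge\delta S(\widehat j)\ge\delta\big(\|\varepsilon\|^2-2Km^2\big).
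$$

Since $N\delta\ge3\log N$, it follows that $(1+2K\delta)Nm^2\ge3\|\varepsilon\|^2\log N$. For large $N$ this requires either $\|\varepsilon\|^2<0.9\sigma^2$ or $Nm^2>2.5\sigma^2\log N$. The first event has probability $O(1/N)$ by Chebyshev's inequality, and the second has probability at most $N^{-1/4}$ by (6.4). Together with (6.5), this gives $\mathrm{pr}(\widehat j\ne j_0)=O(N^{-1/4})$.

Relations (3.1) and (3.3) do not depend on the family of candidates. From (3.3) we get $NR_N(j_0)\to k_0\sigma^2$. From (3.1) and the Cauchy–Schwarz inequality,

$$
0\le NR_N-NR_N(j_0)\le\|\alpha\|^2N\,\mathrm{pr}(\widehat j\not\supseteq j_0)+KN(Em^4)^{1/2}\,\mathrm{pr}(\widehat j\ne j_0)^{1/2}.
$$

The right-hand side is $O(N^{-1/8}\log N)$, which tends to zero. $\square$
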